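# Stretched-exponential errors in particle approximations of the score of a stochastic volatility model, with application to parameter estimation

Claude

*Autonomous unpublished manuscript*

## Summary

Under strong mixing and boundedness conditions, particle estimates of the score have errors that grow polynomially with the record length $n$. We show that this fails in the discretized Cox–Ingersoll–Ross model on which Poyiadjis et al. (2011) demonstrated these estimates. Suppose the data come from the mean-reverting model with drift parameter $\phi>1/2$, and let $a<1/(2\phi)$. At the true parameter the exact score is $O_p(n^{3/2})$. With a bootstrap filter, the path-space, marginal and backward-sampling estimates all have error $\exp\{n^{1/(2\phi)+o_p(1)}\}$. This holds when the number of particles is fixed, and also when it lies between a certain power of $n$ and $\exp(n^a)$. For arbitrary proposals and at most $\exp(n^a)$ particles, with probability tending to one there is a time at which either the score is wrong by $\exp(n^a)$ or the predictive likelihood is underestimated by that factor. With a fixed number of particles, and under conditions on the proposals and step sizes, particle recursive maximum likelihood almost surely fails to converge. After a change of variable in Fisher's identity, polynomially many bootstrap particles suffice to estimate the score and observed information matrix with vanishing error.

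*Some key words:* Cox–Ingersoll–Ross model; Fisher's identity; Lower bound; Particle method; Recursive maximum likelihood; Score; State space model.

## 1. Introduction

This paper concerns the state space model

$$X_k=m(X_{k-1})+e^{-X_{k-1}/2}V_k,\qquad Y_k=\sigma e^{X_k/2}U_k\qquad(k=1,2,\ldots),\tag{1}$$

where $m(x)=x+\mu+\phi e^{-x}$, the initial state $X_0=x_0$ is known, and the $V_k$ and $U_k$ are independent standard normal variables. The parameter is $\theta=(\mu,\phi,\sigma)\in\Theta=\mathbb R^2\times(0,\infty)$. Write $f(x'\mid x)$ and $g(y\mid x)$ for the transition and observation densities, $L_n=p_\theta(y_{1:n})$ for the likelihood and $p_k=L_k/L_{k-1}$ for the predictive likelihood. The score and observed information matrix are

$$S_n=\nabla\log L_n,\qquad \Sigma_n=-\nabla^2\log L_n.$$

We assume throughout that the data are generated by (1) with $\mu<0$ and $\phi>1/2$, which makes the hidden chain positive recurrent, and we put

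$$a_*=1/(2\phi)\in(0,1).$$

Except in §3·2, all computations are made at the true parameter. The norm $|\cdot|$ is the largest absolute entry. An event holds with high probability if its probability, over both the data and the particles, tends to one as $n\to\infty$.

Model (1) is the Euler scheme for the logarithm of a square root diffusion $dv=\kappa(\bar v-v)\,dt+\varsigma v^{1/2}dB$ (Chib et al., 2006). With time step $\delta$ and $X=\log\{v/(\varsigma^2\delta)\}$, one has $\mu=-\kappa\delta$ and $\phi=\kappa\bar v/\varsigma^2-1/2$. Refining the time step therefore leaves $a_*$ unchanged.

Poyiadjis et al. (2011) studied two recursive particle estimates of $S_n$. For the path-space estimate they proved a quadratic lower bound on the asymptotic variance under strong mixing. For the marginal estimate, which costs $O(N^2)$ per step with $N$ particles, they conjectured linear growth under suitable stability conditions, and reported it in all their experiments. Their last experiment applies batch and recursive maximum likelihood to (1), their equation (29), at $\theta=(-0.03,0.75,0.2)$. There $a_*=2/3$.

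Later theory has supported the conjecture. Del Moral et al. (2010) obtained mean square error $O(n/N+n^2/N^2)$ for sums of bounded terms when the densities are bounded above and below; see also Del Moral et al. (2015). Olsson & Westerborn (2017) obtained linear variance growth at linear expected cost by backward sampling, and Dau & Chopin (2023) extended this approach. Tadić & Doucet (2021) proved that particle recursive maximum likelihood approaches a neighbourhood of the stationary points of the average loglikelihood. These results use mixing and boundedness conditions that (1) does not satisfy. On the negative side, Chopin et al. (2010, §6) report exponential growth of an asymptotic variance for a path-space estimate in a local level model, and nearly degenerate transitions are known to hamper backward sampling (Lindsten et al., 2015). We know of no earlier superpolynomial lower bound in $n$ for the marginal or backward-sampling estimate in a fixed, correctly specified model.

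We show that no polynomial error bound extends to (1). In §2·2 we prove lower bounds of order $\exp(n^a)$, for every $a<a_*$, that hold at finite $N$ for general proposals. In §2·3 we show that the exact score is of polynomial size and can be recovered from polynomially many particles. In §2·4 we show that $a_*$ is the exact exponent for the bootstrap filter, in two ranges of $N$. Section 3 treats parameter estimation, and all proofs are in the Appendix.

The cause is a rare overshoot. From a very negative state $x$ the chain jumps to about $\phi e^{-x}$, and it then descends at rate $|\mu|$ with almost no noise. The highest jump before time $n$ has height $n^{a_*+o_p(1)}$, and the complete-data score is exponential in that height. Rare overshoots also underlie the divergence of moments of Euler schemes found by Hutzenthaler et al. (2011). Our results are asymptotic and concern the discretized model, so they are compatible with a finite simulation in which no large overshoot occurs.

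## 2. Particle approximations of the score

### 2·1. *Three approximations based on Fisher's identity*

For a transition from $x$ to $x'$ at time $k$, define the residuals

$$v=v(x,x')=e^{x/2}\{x'-m(x)\},\qquad u=y_ke^{-x'/2}/\sigma .$$

Fisher's identity states that $S_n=E\{\sum_{k=1}^n t_k(X_{k-1},X_k)\mid y_{1:n}\}$, where

$$t_k(x,x')=\nabla\log\{f(x'\mid x)g(y_k\mid x')\}=\bigl(e^{x/2}v,\ e^{-x/2}v,\ (u^2-1)/\sigma\bigr).\tag{2}$$

Given particles $X_{k-1}^j$ with normalized weights $W_{k-1}^j$, let

$$\tilde p_k(x)=\sum_{j=1}^NW_{k-1}^jf(x\mid X_{k-1}^j),\qquad B_k(j\mid x)=\frac{W_{k-1}^jf(x\mid X_{k-1}^j)}{\tilde p_k(x)}.$$

The estimates we study start from $X_0^i=x_0$, $W_0^i=1/N$, $\alpha_0^i=0$ and share the following update.

**Algorithm 1.** *Particle approximation of the score at time $k$.*

*Step* 1. Draw $(A^i,X_k^i)$, independently for $i=1,\ldots,N$, from a positive proposal density $Q_k(j,x)$ on $\{1,\ldots,N\}\times\mathbb R$.

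*Step* 2. Compute weights $w^i$, and set $\hat p_k=N^{-1}\sum_iw^i$ and $W_k^i=w^i/(N\hat p_k)$.

*Step* 3. For probability vectors $b_k(i,\cdot)$, set

$$\alpha_k^i=\sum_{j=1}^Nb_k(i,j)\{\alpha_{k-1}^j+t_k(X_{k-1}^j,X_k^i)\},\qquad \hat S_k=\sum_{i=1}^NW_k^i\alpha_k^i.\tag{3}$$

The *path method* and the *marginal method* are the first and second algorithms of Poyiadjis et al. (2011). They use, respectively,

$$w^i=\frac{W_{k-1}^{A^i}f(X_k^i\mid X_{k-1}^{A^i})g(y_k\mid X_k^i)}{Q_k(A^i,X_k^i)},\qquad b_k(i,j)=1(j=A^i),$$

$$w^i=\frac{\tilde p_k(X_k^i)g(y_k\mid X_k^i)}{\sum_jQ_k(j,X_k^i)},\qquad b_k(i,j)=B_k(j\mid X_k^i).$$

The *backward-sampling method* is the PaRIS algorithm of Olsson & Westerborn (2017). It has the weights of the path method, and $b_k(i,\cdot)$ is the empirical distribution of a fixed number $r$ of independent draws from $B_k(\cdot\mid X_k^i)$. Every theorem below applies to each of the three methods.

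An auxiliary particle filter (Pitt & Shephard, 1999) has

$$Q_k(j,x)\propto W_{k-1}^j\,\psi_\theta(y_k,X_{k-1}^j)\,q_\theta(x\mid y_k,X_{k-1}^j),\tag{4}$$

where $\psi_\theta$ is a positive function and $q_\theta$ is a density. The bootstrap filter has $\psi_\theta=1$ and $q_\theta=f$. The likelihood estimate is $\hat L_k=\hat p_1\cdots\hat p_k$.

### 2·2. *Lower bounds for general proposals*

We first fix $N$ and require only that the proposal can move one standard deviation to either side of the conditional mean.

*Assumption* 1. The proposal has the form (4). For each compact $K\subset\Theta$ there are $\epsilon>0$ and $\bar x$ such that, whenever $\theta\in K$, $x\geqslant\bar x$ and $|y|\leqslant e^{0.6x}$, the density $q_\theta(\cdot\mid y,x)$ gives probability at least $\epsilon$ to each of the sets $\{x':v(x,x')\geqslant1\}$ and $\{x':v(x,x')\leqslant-1\}$.

The bootstrap proposal satisfies this, and so does the locally optimal proposal $q_\theta\propto fg$. Indeed, $\log g$ is concave in $x'$ with slope $O(e^{0.2x})$ near $m(x)$, while $f$ has standard deviation $e^{-x/2}$, so $v$ is asymptotically standard normal under that proposal. Any proposal bounded below by a fixed multiple of either also qualifies. The function $\psi_\theta$ is unrestricted.

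**Theorem 1.** *Let $N$ be fixed, let Assumption 1 hold and let $0<a<a_*$. Then, with high probability,*

$$\max_{k\leqslant n}|\hat S_k-S_k|\geqslant\exp(n^a).$$

The next result allows very many particles and drops Assumption 1. A proposal may then suppress the state noise altogether, so we also ask for a weak form of accuracy from the likelihood estimate.

**Theorem 2.** *Let $0<a<a_*$ and $N\leqslant\exp(n^a)$. Let each $Q_k$ be any positive density, possibly depending on $n$, on the entire record $y_{1:n}$ and on everything generated before time $k$. Then, with high probability, there is a $k\leqslant n$ such that*

$$|\hat S_k-S_k|>\exp(n^a)\qquad\text{or}\qquad\hat p_k<\exp(-n^a)\,p_k.$$

### 2·3. *A detrended Fisher identity*

The likelihood is unchanged if $Z_k=X_k-k\mu$ is taken as the latent variable. This is a partial noncentring, a device familiar from Markov chain Monte Carlo (Roberts & Stramer, 2001; Papaspiliopoulos et al., 2007). Put

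$$d(x,x')=(\partial_x+\partial_{x'})\log f(x'\mid x)=(1-v^2)/2-\phi e^{-x/2}v.$$

Differentiating with $Z_{1:n}$ held fixed replaces (2) by

$$\tilde t_k(x,x')=\bigl((k-1)\,d(x,x')+k(u^2-1)/2,\ \ e^{-x/2}v,\ \ (u^2-1)/\sigma\bigr),\tag{5}$$

in which the factor $e^{x/2}$ no longer appears. Let $T_n=\sum_{k\leqslant n}\tilde t_k(X_{k-1},X_k)$, and let $T_n'$ be its derivative in $\theta$ at fixed $Z_{1:n}$.

**Proposition 1.** *Almost surely,*

$$S_n=E(T_n\mid Y_{1:n}),\qquad\Sigma_n=S_nS_n^{\rm T}-E(T_nT_n^{\rm T}+T_n'\mid Y_{1:n}).\tag{6}$$

*Moreover, $E|S_n|^2=O(n^3)$ and $E|\Sigma_n|=O(n^3)$.*

For a function $F$ of a trajectory, let $\hat E_k(F)$ be its average when a particle at time $k$ is chosen with probabilities $W_k^i$ and traced backwards using $b_k,\ldots,b_1$. Thus $\hat S_k=\hat E_k(\sum_{l\leqslant k}t_l)$. Define $\tilde S_k$ and $\tilde\Sigma_k$ by substituting $\hat E_k$ for the conditional expectations in (6). The first is computed by (3) with $\tilde t_k$ in place of $t_k$, and the second by the corresponding matrix recursion of Poyiadjis et al. (2011). The particles and weights are unchanged.

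**Theorem 3.** *There is a constant $c_0\geqslant1$, depending only on $\phi$, such that for the bootstrap filter with $N\geqslant n^{c_0}$,*

$$\max_{k\leqslant n}\bigl\{|\log\hat L_k-\log L_k|+|\tilde S_k-S_k|+|\tilde\Sigma_k-\Sigma_k|\bigr\}\to0$$

*in probability.*

The proof gives a large value of $c_0$, which we have not tried to reduce.

### 2·4. *The exact exponent for the bootstrap filter*

Theorems 1 and 2 leave open whether the error is transient. The next theorem concerns the final estimate.

**Theorem 4.** *Consider the bootstrap filter. Suppose either that* (i) *$N$ is fixed, or that* (ii) *$n^{c_0}\leqslant N\leqslant\exp(n^a)$ for some $a<a_*$. Then*

$$\frac{\log\log|\hat S_n-S_n|}{\log n}\to\frac1{2\phi}\tag{7}$$

*in probability. In case* (ii) *there is a constant $C$ such that, with high probability,*

$$N^{-C}\max_{k\leqslant n}|Y_k|\leqslant|\hat S_n-S_n|\leqslant N^{C}\max_{k\leqslant n}|Y_k|.\tag{8}$$

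In case (i) the filter misses the highest jump. In case (ii) the filter is accurate, and the same particles give a vanishing error with (5) and a stretched-exponential error with (2). The proof of the lower bound in (8) remains valid with any function of the data in place of $S_n$. The variance of $\hat S_n$ given the data is therefore also stretched-exponentially large in case (ii).

We have not proved (7) for growing $N$ below $n^{c_0}$, a range for which we have stated only Theorem 2. All our lower bounds concern the score, and not the observed information matrix.

## 3. Application to parameter estimation

### 3·1. *Batch parameter estimation*

Consider one steepest ascent step $\theta+\gamma\hat S_n$ started at the true parameter. In either case of Theorem 4, if $\gamma$ is at least a fixed negative power of $n$, then for every $a<a_*$ the step has length at least $\exp(n^a)$ with high probability. For bounded $\gamma$, in the setting of Theorem 3, the step based on $\tilde S_n$ differs from the exact step by $o_p(1)$.

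### 3·2. *Recursive parameter estimation*

The particle version of the recursion of Le Gland & Mevel (1997) runs Algorithm 1 at time $k$ with the current estimate $\theta_k$, and then sets

$$\theta_{k+1}=\theta_k+\gamma_{k+1}(\hat S_k-\hat S_{k-1}).\tag{9}$$

Below, $a_*$ refers to the parameter generating the data.

**Theorem 5.** *Let $N$ be fixed and let Assumption 1 hold. Suppose the function $\psi$ used at time $k$ is either free of $\theta$ or evaluated at $\theta_{k-1}$. Suppose also that $\gamma_k\geqslant\exp(-k^a)$ for some $0<a<a_*$ and all large $k$.*

(i) *For every compact $K\subset\Theta$, the sequence (9) leaves $K$ almost surely. In particular, the probability that it remains in $\Theta$ and converges to a point of $\Theta$ is zero.*

(ii) *If each iterate is projected onto a compact convex set $K\subset\Theta$, then almost surely infinitely many iterates lie on the boundary of $K$.*

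The theorem covers the bootstrap filter and all polynomially decreasing step sizes.

## Appendix

Constants $c,C>0$ may change from line to line, and $n$ is taken sufficiently large. We begin with some auxiliary results.

With $\varphi$ the standard normal density and $u=ye^{-x/2}/\sigma$,

$$|y|\,g(y\mid x)=|u|\varphi(u)\leqslant1,\qquad e^{x/2}g(y\mid x)\leqslant C,\qquad f(x'\mid x)\leqslant e^{x/2}.\tag{A1}$$

For $0<t<2\phi$, uniformly in $x$,

$$\int e^{-tx'}f(x'\mid x)\,dx'=\exp\{-t(x+\mu)-t(\phi-t/2)e^{-x}\}\leqslant C_t.\tag{A2}$$

The $q$th derivative of a normal density with mean $m$ satisfies, whatever the variance,

$$|f^{(q)}(x)|\leqslant C|x-m|^{-q-1}\qquad(q=0,1,2).\tag{A3}$$

Consider a trajectory from $x_0$ whose residuals satisfy $|v|\leqslant\log n$. From $x\geqslant\log n$ its increment is at most $\mu/2$. From any $x$ its increment is at most $(\phi+1)e^{-x}+\log^2n$. If $x_k\geqslant4\log^2n$, and $k-j-1$ is the last earlier time at which the trajectory is below $\log n$, it follows that

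$$e^{-x_{k-j-1}}\geqslant c\,(x_k+j).\tag{A4}$$

*Proof of Proposition* 1. Fix observations that are all nonzero. The first two $\theta$-derivatives of the joint density of $(Z_{1:n},Y_{1:n})$ equal that density times polynomials in the $v_k$, $u_k$ and $e^{-x_{k-1}/2}$. For $i,j\geqslant0$, the function $g(y\mid x)|u|^ie^{-jx/2}$ is bounded in $x$, locally uniformly in $\theta$.

Write the integrals over $z_{1:n}$ as expectations over $V_{1:n}$. Dominated convergence shows that the integrals of these derivatives, and of their absolute values, are continuous in $\theta$. Fubini's theorem then justifies differentiation under the integral, which gives (6). By (A1), the same argument justifies Fisher's identity with (2).

Under the model $T_n$ is a martingale. By (A2) with $t=1$, its $k$th increment has second moment at most $Ck^2$. The $k$th term of $T_n'$ is bounded by $Ck^2(1+V_k^2+U_k^2+e^{-X_{k-1}})$. Both moment bounds follow from (6). □

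Fix $0<b<a_*$. Call a multiple $k$ of four a *spike time* if, with $h=k^b$,

$$|Y_{k-2}|\leqslant1,\qquad|Y_{k-1}|\geqslant e^h,\qquad|Y_k|\leqslant e^{1.01h}.$$

**Lemma 1.** *The number of spike times in $(n/2,n]$ tends to infinity in probability. If $H=\max_{k\leqslant n}X_k$, then $\log H/\log n\to a_*$ in probability. With high probability, for all $k\leqslant n$,*

$$\bigl|\log|Y_k|-X_k/2\bigr|\leqslant3\log n,\qquad|Y_k|\,p_k\geqslant n^{-3},\qquad|S_k|\leqslant n^3.\tag{A5}$$

*Proof.* By (A2), the expected increment of $x^++(\phi+1)e^{-x}$ has upper limit at most $\mu$ as $x\to\infty$, and tends to $-\infty$ as $x\to-\infty$. The density $f$ is positive and continuous. The chain is therefore aperiodic and positive Harris recurrent, and $(X_{4j})$ visits $[0,1]$ with positive limiting frequency (Meyn & Tweedie, 2009, Chs 11 and 17).

Suppose $X_{k-4}\in[0,1]$, and define $z$ by $\phi e^z=2.01h$. The state $X_{k-3}$ falls within $1/z$ of $-\log(z/\phi)$ with probability at least $\exp(-C\log^2z)$. From there, $X_{k-2}$ has mean $z+O(\log z)$ and variance $z/\phi+O(1)$. It falls within $1/z$ of $-z$ with probability at least $\exp(-2\phi z-C\log z)$. Given this, $X_{k-1}$ and $X_k$ both equal $2.01h\{1+o_p(1)\}$, and $k$ is a spike time with probability tending to one.

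The conditional probability of a spike at $k$, given the past at time $k-4$, is thus at least $k^{-2\phi b-o(1)}1(0\leqslant X_{k-4}\leqslant1)$. Since $2\phi b<1$, the sum $\Lambda$ of the conditional probabilities over $(n/2,n]$ tends to infinity. The number $M$ of spikes satisfies $E\exp\{-M+(1-e^{-1})\Lambda\}\leqslant1$, so $M\to\infty$ in probability.

The first bound in (A5) is a union bound on the $U_k$. Together with the existence of spikes for every $b<a_*$, it gives the lower bound on $H$. For $a_*<a'<1$, use (A2) with $1/a'<t<2\phi$ to get $\max_{k\leqslant n}e^{-X_k}\leqslant n^{a'}$ with high probability. Then (A4) gives $H\leqslant Cn^{a'}$.

In particular, $|\log|Y_k||\leqslant n$ for all $k\leqslant n$ with high probability. Since $p_k$ is the conditional density of $Y_k$,

$${\rm pr}\bigl(|Y_k|p_k<n^{-3},\ |\log|Y_k||\leqslant n\bigr)\leqslant\int_{|\log|y||\leqslant n}\frac{dy}{n^3|y|}=4n^{-2}.$$

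This proves the second bound in (A5). The third follows from Proposition 1 and Chebyshev's inequality. □

**Lemma 2.** *Fix $N$ and the data, and let Assumption 1 hold. Suppose the parameter used at each time lies in a compact $K\subset\Theta$ and is determined by the data and the earlier steps. Suppose the function $\psi(y_k,\cdot)$ used at time $k$ is determined by the data and the steps up to $k-2$. Then there is a $c>0$ such that, at every sufficiently large spike time $k$, the event*

$$\max(|\hat S_{k-1}|,|\hat S_k|)>e^{h/10}$$

*has probability at least $c$, conditionally on the steps up to $k-2$.*

*Proof.* Put $T=e^{h/10}$. The triples $(X^i,w^i,\alpha^i)$ generated at time $k-1$ are conditionally independent and identically distributed.

If ${\rm pr}(|\alpha^1|>T)\geqslant1/2$, then one of the six half-spaces on which a coordinate exceeds $T$, or is below $-T$, has probability at least $1/12$. With probability at least $12^{-N}$ it contains every $\alpha^i$, and hence $\hat S_{k-1}$.

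Otherwise, all $|\alpha^i|\leqslant T$ with probability at least $2^{-N}$. Condition on this event, under which the triples remain independent and identically distributed. The third component of each $t_l$ is bounded below, so (3) gives $y_{k-1}^2e^{-X^i}\leqslant C(T+k)$. Hence $X^i\geqslant1.8h$ and $|y_k|\leqslant e^{0.6X^i}$ for every $i$.

Any $N^2$ points in the plane include $N$ that can be ordered with both coordinates weakly monotone (Erdős & Szekeres, 1935). By a union bound over subsets of $N^2$ independent copies, the $N$ points $\{X^i,w^i\psi(y_k,X^i)\}$ have this property with probability at least $N^{-2N}$. In that case a highest or a lowest particle $j$ has the largest selection probability, which is at least $1/N$.

Suppose $j$ is highest, the other case being symmetric. With probability at least $(\epsilon/N)^N$, every new particle $x'$ satisfies $v(X^j,x')\geqslant1$. The functions $m(x)\pm e^{-x/2}$ are increasing for large $x$, so $v(X^l,x')\geqslant1$ for all $l$. By (2) and (3), the first component of every $\alpha_k^i$ is then at least $e^{0.9h}-T>T$. □

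**Lemma 3.** *If $\xi_1,\ldots,\xi_N$ are independent and identically distributed real variables, then $|\sum_i\xi_i|\geqslant\max_i|\xi_i|/8$ with probability at least $1/8$.*

*Proof.* Take $2N$ copies and condition on their values up to a uniform random permutation. Let $M$ be their largest absolute value. After a change of sign if necessary, mark one value equal to $M$.

If at least three quarters of the values are at least $M/2$, their total is at least $NM/4$. By symmetry, the first $N$ then sum to at least $M/8$ with probability at least $1/2$.

Otherwise, pair position $i$ with position $N+i$. With probability at least $1/4$, the partner of the marked value is below $M/2$. Exchanging the two preserves this event and the distribution, and changes the sum of the first $N$ values by more than $M/2$. Given the event, that sum therefore has absolute value at least $M/4$ with probability at least $1/2$. □

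*Proof of Theorem* 1. Choose $b\in(a,a_*)$ and condition on the data. If there are $M$ spike times in $(n/2,n]$, the probability that the event in Lemma 2 occurs at none of them is at most $(1-c)^M$. Lemma 1, including the bound $|S_k|\leqslant n^3$, completes the proof. □

*Proof of Theorem* 2. Here $\alpha$, $\hat S$ and $S$ denote first components. Put $T=\exp(n^a)$, choose $b\in(a,a_*)$, and condition on data satisfying the last two bounds in (A5). Call time $l$ *accurate* if $|\hat S_l-S_l|\leqslant T$ and $\hat p_l\geqslant p_l/T$. At an accurate time, $|y_l|\hat p_l\geqslant T^{-2}$.

Let $k\in(n/2,n]$ be a spike time and put $\Delta=e^{-h/10}$, so that $T^C\Delta\to0$ for every fixed $C$. We show that, given the steps up to $k-3$, one of the times $k-2,k-1,k$ is inaccurate with probability at least $1/65$. The theorem then follows from Lemma 1. We use repeatedly the identity

$$E\{w^iF(X_l^i)\mid\text{past}\}=\int\tilde p_l(x)g(y_l\mid x)F(x)\,dx,\tag{A6}$$

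which holds for every proposal.

*Time $k-2$.* By (A1) and (A6), $\hat p_{k-2}\sum_iW_{k-2}^i\exp(X_{k-2}^i/2)$ has conditional mean at most $C$. Outside an event of probability $1/T$, accuracy at time $k-2$ therefore implies

$$\sup_x\tilde p_{k-1}(x)\leqslant CT^3.\tag{A7}$$

*Time $k-1$.* Assume (A7), and omit the subscript $k-1$ from $X^j$, $W^j$ and $\alpha^j$. Call particle $j$ *regular* if $X^j\geqslant1.9h$ and $|m(X^j)-m(X^l)|>\Delta$ for all $l\ne j$. Let $\eta$ be the total weight of the irregular particles.

For $x<1.9h$, (A1) gives $|y_{k-1}|g(y_{k-1}\mid x)\leqslant\Delta$. On $[1.9h,\infty)$ we have $m'\geqslant1/2$, so each other particle excludes a set of length at most $4\Delta$. By independence and (A6), $|y_{k-1}|\hat p_{k-1}\eta$ has conditional mean at most $\Delta+CT^3N\Delta$.

Apply Markov's inequality to this variable, and Lemma 3 to $w^j(\alpha^j-S_{k-1})$. On an event of probability at least $1/8-1/T$, accuracy at time $k-1$ implies

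$$\eta\leqslant CT^7\Delta,\qquad\sum_jW^j|\alpha^j-S_k|\leqslant8NT+2n^3\leqslant9T^2.\tag{A8}$$

*Time $k$.* Assume (A8). Let $D$ be the event that a new particle has $|\alpha_k-S_k|\leqslant T^3$, and let $\pi(D)$ be its probability under the bootstrap proposal. We claim that

$$\pi(D)\leqslant CT^7\Delta.\tag{A9}$$

Write $f_j=f(\cdot\mid X^j)$. For the backward-sampling method, the joint density under $\pi$ of the position $x$ and the draws $j_1,\ldots,j_r$ is at most $W^{j_1}f_{j_1}(x)$, and $j_1$ has distribution $W$. For fixed draws, $\alpha_k$ is affine in $x$ with slope at least $e^{X^{j_1}}/r$. Hence $\pi(D)\leqslant\eta+rN^{r-1}T^3e^{-0.95h}$. The path method is the case $r=1$, with the ancestor as $j_1$.

For the marginal method $D$ is a set of positions, and

$$\tilde p_k(x)\{\alpha_k(x)-S_k\}=\sum_jW^j(\alpha^j-S_k)f_j(x)-\tilde p_k'(x).$$

Thus $\int_D|\tilde p_k'|\leqslant T^3+9T^2$. For regular $j$, the intervals $I_j=\{x:|x-m(X^j)|\leqslant\Delta/2\}$ are disjoint. On $I_j$, (A3) gives $|f_l'|\leqslant C\Delta^{-2}$ for $l\neq j$. Consequently

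$$\sum_{j\text{ regular}}W^j\int_{D\cap I_j}|f_j'|\leqslant2T^3+CN/\Delta.$$

Where $|v(X^j,x)|\geqslant\Delta$, we have $|f_j'|\geqslant e^{0.95h}\Delta f_j$. The set on which $|v|<\Delta$ or $x\notin I_j$ has $f_j$-probability at most $2\Delta$. Therefore

$$\pi(D)\leqslant\eta+2\Delta+e^{-0.95h}\Delta^{-1}(2T^3+CN/\Delta),$$

which proves (A9).

Identity (A6) extends to functions of the ancestor for the path method, and to functions of the backward draws for the backward-sampling method. Under the actual proposal, $|y_k|\hat p_k$ times the total weight of the particles in $D$ therefore has mean at most $\pi(D)$. Outside an event of probability $1/T$, accuracy at time $k$ makes this weight at most $CT^{10}\Delta<1/2$. Some particle then has $W_k^i|\alpha_k^i-S_k|\geqslant T^3/(2N)$. On the event in Lemma 3 this gives $|\hat S_k-S_k|\geqslant T^3/(16N)>T$, which contradicts accuracy.

One of the three times is thus inaccurate with probability at least $(1-1/T)(1/8-1/T)^2>1/65$. □

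*Proof of Theorem* 3. We combine the usual martingale decomposition of a particle filter (Del Moral, 2004) with a truncation of density ratios, as in Chatterjee & Diaconis (2018). Fix $k\leqslant n$, and for $l\leqslant k$ let

$$\rho_l(x)=p(x_l=x\mid y_{1:k})\big/p(x_l=x\mid y_{1:l-1}).$$

An integrable smooth function on the line is bounded by the integral of its absolute derivative. Apply this to the joint density along each line in direction $(1,\ldots,1)$, and integrate over the lines and the observations. This gives

$$E\sup_xp(x_l=x\mid Y_{1:k})\leqslant E\Bigl|-e^{x_0/2}V_1+\sum_{j=2}^kd(X_{j-1},X_j)+\sum_{j=1}^k\frac{U_j^2-1}{2}\Bigr|\leqslant Cn.$$

By (A2), $E|X_l|\leqslant Cn$. For $R\geqslant1$, the probability that $|X_l|\leqslant R^{1/4}$ and $p(X_l\mid Y_{1:l-1})<R^{-1/2}$ is at most $2R^{-1/4}$. Hence

$${\rm pr}\{\rho_l(X_l)>R\}\leqslant CnR^{-1/4}.\tag{A10}$$

Fix $s\in(1,2\phi)$ and a function $F$ of $(X_{1:k},Y_{1:k})$ with $E|F|^s\leqslant1$. Consider first the path method, and put $\Gamma(F)=(\hat L_k/L_k)\hat E_k(F)$. Given the data,

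$$M_l=\frac{\hat L_{l-1}}{L_{l-1}}\frac1N\sum_{i=1}^N\rho_l(X_l^i)\,E(F\mid X_{1:l}=\text{ancestral path of }X_l^i,\ y_{1:k})$$

is a martingale with mean $E(F\mid y_{1:k})$ and terminal value $\Gamma(F)$. This follows from $\rho_l(x)=p(y_{l:k}\mid x_l=x)L_{l-1}/L_k$. In particular the likelihood estimates are unbiased, so the event $\Omega=\{\max_{l\leqslant n}\hat L_l/L_l\leqslant R\}$ has probability at least $1-n/R$.

Let $G$ be the set on which $|F|\leqslant R$ and $\rho_l(x_l)\leqslant R$ for all $l\leqslant k$. For $F1_G$, the terms of the sum in $M_l$ are conditionally independent and bounded by $R^2$. Stopping when $\hat L_l/L_l$ first exceeds $R$ gives

$$E\bigl\{|\Gamma(F1_G)-E(F1_G\mid Y_{1:k})|1_\Omega\bigr\}\leqslant(nR^6/N)^{1/2}.$$

By unbiasedness, Hölder's inequality and (A10), the contribution of $F1_{G^c}$ is at most

$$2E(|F|1_{G^c})\leqslant C(n^2R^{-1/4})^{1-1/s}.$$

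Taking $R=N^{1/8}$ and rescaling $F$, we obtain

$$E\bigl\{|\Gamma(F)-E(F\mid Y_{1:k})|1_\Omega\bigr\}\leqslant Cn^2N^{-(1-1/s)/32}(E|F|^s)^{1/s}.\tag{A11}$$

Given all the positions, the ancestors in a bootstrap filter are independent with distributions $B_l(\cdot\mid X_l^i)$. The marginal estimate is therefore a conditional expectation of the path estimate. So is the backward-sampling estimate, as one sees by choosing one of each particle's $r$ draws at random as its ancestor. Since $\Omega$ depends only on the data and the positions, Jensen's inequality extends (A11) to both methods.

Now take $F$ to be $1$, an entry of $T_k$, or an entry of $T_kT_k^{\rm T}+T_k'$. By (A2), $(E|F|^s)^{1/s}\leqslant Cn^4$. With high probability, for all $k\leqslant n$, the exact conditional expectations are at most $n^6$ in absolute value. If $c_0$ is large enough, the errors in $\Gamma(F)$ are simultaneously at most $n^{-10}$. The errors in $\hat E_k(F)=\Gamma(F)/\Gamma(1)$ are then $O(n^{-4})$. As $|S_k|\leqslant n^3$, the result follows from (6). □

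*Proof of Theorem* 4. Let $\tau$ be the time at which the hidden chain attains $H=\max_{k\leqslant n}X_k$. Condition on the hidden chain and the data, and assume the conclusions of Lemma 1 and that all $|V_k|\leqslant\log n$.

*Case* (i). Whatever the data, each particle is drawn from $f$ given its ancestor. Hence (A2) applies to every particle, and with high probability (A4) applies to every ancestral path. As in Lemma 1, for $a_*<a'<1$ all particles lie in $[-\log n,Cn^{a'}]$ with high probability. Then (2) and (3) give $|\hat S_n|\leqslant\exp(Cn^{a'})$.

For $1<t<2\phi$, (A2) and (A4) show that some particle at time $\tau$ exceeds $H/2$ with probability at most

$$o(1)+CN\sum_{j\geqslant0}(H/2+j)^{-t}=o(1).$$

If none does, the third component of $\hat S_n$ is at least

$$\sigma^{-3}Y_\tau^2e^{-H/2}-n/\sigma\geqslant cn^{-6}e^{H/2}-n/\sigma .$$

Lemma 1 now gives (7).

*Case* (ii). Write $A\lesssim B$ if $A\leqslant N^CB$. The second and third components of $\hat S_n$ coincide with those of $\tilde S_n$, so by Theorem 3 only the first matters. From now on $\alpha$, $t$, $\hat S$ and $S$ denote first components. By (A5) and Lemma 1, it suffices to prove that $e^{H/2}\lesssim|\hat S_n-S_n|\lesssim e^{H/2}$.

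Put $\ell=\lceil C_*\log N\rceil$, where $C_*$ is chosen below. The exponents implicit in $\lesssim$ will not depend on $C_*$. For $b\in(a,a_*)$ we may assume that $H\geqslant n^b$, so $\ell=o(H)$. Then

$$X_{\tau-1}<\log n,\qquad|X_k-H-(k-\tau)\mu|\leqslant1\quad(\tau\leqslant k\leqslant\tau+\ell).$$

Here we have assumed that $\tau+\ell+1\leqslant n$. This is legitimate because (A4) gives $e^{-X_{\tau-1}}\geqslant cn^b$, and by (A2) such a value occurs in the last $\ell+2$ steps with probability $O(\ell n^{-b})=o(1)$.

*Step* 1: *a typical set.* The *links* of a particle are its backward draws for the backward-sampling method, and its ancestor for the other two methods. The positions and links determine $\hat S_n$, and they have joint density

$$\prod_{k,i}\Bigl\{\tilde p_k(X_k^i)\prod_{\text{links }J\text{ of }X_k^i}B_k(J\mid X_k^i)\Bigr\}.\tag{A12}$$

The following four properties hold with high probability. Let $\mathcal G$ be the set of configurations that have all of them.

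(a) For all $k\leqslant n$, $|y_k|\hat p_k\gtrsim1$ and $\sum_jW_k^j\exp(X_k^j/2)\lesssim e^{X_k/2}$. This follows from Theorem 3, (A5) and (A1).

(b) Every link $J$ of every $X_k^i$ satisfies

$$W_{k-1}^J\geqslant N^{-4},\qquad|v(X_{k-1}^J,X_k^i)|\leqslant3(\log N)^{1/2},\qquad|X_{k-1}^J-X_{k-1}|\leqslant C\log N.$$

The first two are union bounds, since $J$ has distribution $W_{k-1}$ and the residual is standard normal. For the third, (a) and the first give $|u|\varphi(u)\gtrsim1$ at $X_{k-1}^J$, and we apply (A5).

(c) All $|\alpha_k^i|\lesssim e^{H/2}$. Indeed, $\sum_jb_k(i,j)|t_k(X_{k-1}^j,X_k^i)|$ has conditional mean at most $\sum_jW_{k-1}^j\exp(X_{k-1}^j/2)$. Use (a), Markov's inequality, a union bound and (3).

(d) For some $\Delta=N^{-C}$, $|m(X_\tau^j)-m(X_\tau^l)|>\Delta$ whenever $j\ne l$ and $X_\tau^j\geqslant H/2$. This is a union bound over pairs, since (a) gives $\sup\tilde p_\tau\lesssim\exp(X_{\tau-1}/2)\lesssim1$.

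Property (c) proves the upper bound.

*Step* 2: *a translation.* Take a configuration in $\mathcal G$. Add $\delta$ to every position at times $\tau+1,\ldots,\tau+\ell$, keeping the links and all other positions fixed. We allow $0\leqslant\delta\leqslant\delta_0=N^{-C_1}e^{-H/2}$, and a dot denotes differentiation in $\delta$.

By (b), every translated particle lies within $C\log N$ of the hidden state at its time. It therefore has $u^2\lesssim1$, and its log weight has derivative $\lesssim1$. The affected residuals satisfy $|\dot v|\lesssim e^{H/2}(1+|v|)$. For $C_1$ large, throughout the translation, each link thus keeps weight at least $N^{-4}/2$ and residual at most $4(\log N)^{1/2}$ in absolute value.

At time $\tau+1$ we claim that

$$\dot\alpha_{\tau+1}^i\gtrsim e^H,\qquad|\alpha_{\tau+1}^i|\lesssim e^{H/2}.\tag{A13}$$

Let $x$ be the translated position and $J$ one of its links, and omit the subscript $\tau$. By (d), $x$ is at distance at least $\Delta/2$ from $m(X^l)$ for each $l\ne J$. By (A3), $f_l=f(\cdot\mid X^l)$ and its first two derivatives are $\lesssim1$ in absolute value at $x$. Also $W^Jf_J(x)\gtrsim e^{H/2}$. Hence

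$$\tilde p_{\tau+1}(x)\gtrsim e^{H/2},\qquad|\tilde p_{\tau+1}'(x)|/\tilde p_{\tau+1}(x)\lesssim e^{H/2}.\tag{A14}$$

For the path and backward-sampling methods, $\dot\alpha_{\tau+1}^i$ is the average of $e^{X^J}$ over the links, and (A13) follows from (b) and (c). For the marginal method,

$$\alpha_{\tau+1}^i=\beta(x)+\frac{R(x)}{\tilde p_{\tau+1}(x)},$$

where

$$\beta(x)=\alpha^J+e^{X^J}\{x-m(X^J)\},\qquad R=\sum_{l\ne J}W^l\{(\alpha^l-\beta)f_l-f_l'\}.$$

Here $|R|\lesssim e^{H/2}$ and $|R'|\lesssim e^H$. By (A14), the derivative of $R/\tilde p_{\tau+1}$ is $\lesssim e^{H/2}$ in absolute value, whereas $\beta'\gtrsim e^H$. Since $\log N=o(H)$, (A13) follows.

Now let $\tau+2\leqslant k\leqslant\tau+\ell+1$, fix $i$, and write

$$v_j=v(X_{k-1}^j,X_k^i),\qquad t_j=t_k(X_{k-1}^j,X_k^i),\qquad\lambda_j=\log\{W_{k-1}^jf(X_k^i\mid X_{k-1}^j)\}.$$

Comparison with a link gives $B_k(j\mid X_k^i)\lesssim\exp(-v_j^2/2)$. The first three absolute moments of $v_j$ are therefore $\lesssim1$, under both $B_k$ and $b_k$.

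For $k\leqslant\tau+\ell$ both arguments of $v_j$ move, and $\dot v_j=v_j/2+\phi\exp(-X_{k-1}^j/2)$. For $k=\tau+\ell+1$ only the first moves, and $\dot v_j=v_j/2-\exp(X_{k-1}^j/2)m'(X_{k-1}^j)$. With $\zeta=e^{(H+\mu\ell)/2}\geqslant1$, in both cases

$$|\dot\lambda_j|\lesssim\zeta(1+v_j^2),\qquad|t_j|\lesssim e^{H/2}|v_j|,\qquad|\dot t_j|\lesssim\zeta e^{H/2}(1+|v_j|).\tag{A15}$$

In particular, $|\alpha_k^i|\lesssim e^{H/2}$ throughout the translation. The coefficients $b_j=b_k(i,j)$ are either constant or satisfy $\dot b_j=b_j(\dot\lambda_j-\sum_lb_l\dot\lambda_l)$. Differentiating (3) gives

$$\Bigl|\dot\alpha_k^i-\sum_jb_j\dot\alpha_{k-1}^j\Bigr|\lesssim\zeta e^{H/2}=e^{H+\mu\ell/2}.$$

There are $\ell\leqslant N$ such steps and $\mu<0$. For $C_*$ large, their total is less than half the lower bound in (A13), so $\dot\alpha_{\tau+\ell+1}^i\gtrsim e^H$ for every $i$. Up to a term free of $\delta$, $\hat S_n$ is a convex combination of the $\alpha_{\tau+\ell+1}^i$ with coefficients free of $\delta$. Thus

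$$d\hat S_n/d\delta\geqslant D_0=N^{-C}e^H\qquad(0\leqslant\delta\leqslant\delta_0).\tag{A16}$$

By (A14) and (A15), the logarithmic derivative of (A12) is $\lesssim e^{H/2}$ in absolute value. For $C_1$ large, the translation therefore reduces the density by a factor of at most two.

*Step* 3: *anticoncentration.* For $T>0$, let $\mathcal E=\mathcal G\cap\{|\hat S_n-S_n|\leqslant T\}$. By (A16), the translates of $\mathcal E$ by the multiples of $3T/D_0$ in $[0,\delta_0]$ are disjoint. Translation preserves volume, so each has probability at least ${\rm pr}(\mathcal E)/2$. Hence

$${\rm pr}(\mathcal E)\leqslant\frac{6T}{D_0\delta_0}\lesssim Te^{-H/2}.$$

Taking $T=N^{-C_2}e^{H/2}$ with $C_2$ large proves the lower bound. □

*Proof of Theorem* 5. Choose $b\in(a,a_*)$. By Lemma 1 there are almost surely infinitely many spike times. For (i), modify the recursion by freezing the parameter just before it would leave $K$. In both (i) and (ii), Lemma 2 then applies. By the conditional Borel–Cantelli lemma, almost surely

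$$\max(|\hat S_{k-1}|,|\hat S_k|)>\exp(k^b/10)$$

for infinitely many $k$. If the steps $\gamma_{k+1}|\hat S_k-\hat S_{k-1}|$ were bounded, we would have $|\hat S_k|=O[k\exp\{(k+1)^a\}]$, a contradiction. The steps therefore exceed the diameter of $K$ infinitely often. This proves (ii) and the first assertion of (i). The second follows by exhausting $\Theta$ with countably many compact sets. □
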